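# Sparse Boosting on Grounds of Sparse Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples a booster has to show its weak learner in each round. For a weak learner of edge $\gamma$, the answer is governed by the $\gamma$-VC dimension of its base class at scale $\gamma/2$. Our boosters use the weak learner as a black box and output a plain majority vote. The first needs only as many rounds as AdaBoost, up to a constant. Its sparsity is of the order of this dimension whenever the dimension grows like a power of $1/\gamma$, and within a logarithm of it otherwise. The second attains this order for every class, in polynomially many rounds. A matching lower bound holds for the symmetric convex hull of every binary class. The main tool is a no-regret algorithm that plays only sparse distributions, against an adversary who sees them.

## 1 Introduction

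In each round of boosting, the booster hands a distribution over the training set to a weak learner and receives a hypothesis of edge $\gamma$. Its output is a convex combination of these hypotheses. Only examples of nonzero weight need to be in memory while the weak learner runs, so sparse distributions address Breiman's problem of boosting on a dataset too large to store [2].

Naghibi and Pfister [1] approached this problem through the duality between boosting and online learning. Their SparseBoost encourages zero weights but does not control their number. They asked for a booster that takes the sparsity as an input. They also asked for the largest number of examples that can be dropped in each round without losing the boosting property.

There are two standard ways to make a distribution sparse. The first is to resample it, as in boosting by filtering [3, 5, 6] and in online learning with sparse votes [7]. For a base class of VC dimension $v$, this uses $O(v/\gamma^2)$ examples per round. The quadratic dependence comes from the fact that $k$ fresh draws misjudge even one edge by about $1/\sqrt k$. The second way is discrepancy minimization (see [8]). It can beat $1/\gamma^2$, but it works with the values of the whole base class on the whole sample, and a booster sees only the hypotheses returned to it.

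The complexity measure suited to boosting is the $\gamma$-VC dimension $V(\gamma)$ of Alon, Gonen, Hazan and Moran [9]. For decision stumps it is linear in $1/\gamma$. Da Cunha, Larsen and Zou [10] showed that it determines the sample complexity of weak-to-strong learning.

By the margin bound of [10], AdaBoost on $O(V(c\gamma))$ random examples gives a vote of small constant error, which can be boosted again. The queries are then sparse, but the output is a majority of majorities, outside the protocol above. Averaging the inner votes does not repair this. Each has margin about $\gamma$ where it is right and may have margin $-1$ where it is wrong. Its error would have to be about $\gamma$, which multiplies the sample size by $1/\gamma$.

### 1.1 Our Results

Call a distribution *$k$-sparse* if it has at most $k$ nonzero entries, and put

$$V^*(\sigma)=\sum_{j\ge0:\ 2^j\sigma\le1}\big(V(2^j\sigma)+1\big).$$

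Fix $\delta\in(0,1)$. Constants below depend only on $\delta$.

**(I) Sparse online learning.** For every $\sigma$, there is an algorithm over $N$ experts that plays $O(V^*(\sigma))$-sparse distributions and has regret $(2+\delta)\sigma T+O(\sqrt{T\log N})$. Each loss vector may depend on the distribution just played (Theorem 1). The coefficient $2$ is optimal (Theorem 4).

**(II) Sparse boosting at the rate of AdaBoost.** With $\sigma=(1-\delta)\gamma/2$, sparsity $O(V^*(\sigma))$ suffices to reach error $\epsilon$ in $O(\log(1/\epsilon)/\gamma^2)$ rounds (Theorem 2). The booster never stores more examples than that.

**(III) The threshold for every class.** Sparsity $O(V(\sigma)+1)$ always suffices, with $O(\log(1/\epsilon)/\gamma^3)$ rounds. This booster takes $k$ as an input and knows nothing about the class (Theorem 3). Conversely, for the symmetric convex hull of any binary class, sparsity $\Omega\big(V(\frac{(1+\delta)\gamma}{2-\gamma})\big)$ is necessary, however many rounds are used (Theorem 4).

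Thus all but $O(V((1-\delta)\gamma/2)+1)$ examples can be dropped in every round, whatever $N$ and $\epsilon$ are. This answers both questions of [1].

Some ingredients come from earlier work. Alternating reweighting with small samples goes back to Clarkson [14], and keeping one random perturbation over many rounds to Kalai and Vempala [15]. Lemma 2 uses the disambiguation argument of [11]; see [12, 13] for uniform convergence at the optimal scale. The first step of Lemma 3 is a volumetric relative of Vershynin's Sauer-type lemma [16].

## 2 Preliminaries

We use the notation of [1]. The sample is $\{(\mathbf x_i,a_i)\}_{i\le N}$ with $a_i=\pm1$, and hypotheses $h\in\mathcal H$ take values in $[-1,1]$. The loss vector of $h$ is $\mathbf d=(-a_ih(\mathbf x_i))_{i\le N}$, and its edge under a distribution $\mathbf q$ is $-\mathbf q^\top\mathbf d$. Let $\mathcal F\subseteq[-1,1]^N$ be the closed convex hull of all loss vectors and their negatives.

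**Definition 1 (Sparse weak learner).** *A $(k,\gamma)$-weak learner returns, for every $k$-sparse $\mathbf q$, some $h\in\mathcal H$ of edge at least $\gamma$ under $\mathbf q$.*

Nothing is assumed about $h$ outside the support of $\mathbf q$. The learner may be adversarial and may know all past random choices of the booster.

**Definition 2 ($\gamma$-VC dimension [9]).** *Points $\mathbf x_1,\dots,\mathbf x_n$ are $\sigma$-shattered if $\sup_{h\in\mathcal H}|\sum_iy_ih(\mathbf x_i)|\ge\sigma\|\mathbf y\|_1$ for all $\mathbf y\in\mathbb R^n$. The largest such $n$ is $V(\sigma)$.*

By separation, this says that the closed symmetric convex hull of $\mathcal H$, restricted to these points, contains $[-\sigma,\sigma]^n$.

**Lemma 1.** *Every set of more than $2V(\sigma)+1$ indices supports a vector $\mathbf y$ with $\|\mathbf y\|_1=1$, $\sum_iy_i=0$ and $\max_{\mathbf f\in\mathcal F}|\mathbf y^\top\mathbf f|<\sigma$.*

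A sample of size $O(V(\sigma))$ is in general too small to estimate means to accuracy $\sigma$. It does estimate quantiles.

**Lemma 2.** *For every $\xi>0$ there is $C_\xi$ with the following property. Let $\hat{\mathbf w}$ be the empirical distribution of $m\ge C_\xi(V(\sigma)+1)$ independent draws from $\mathbf w$. Then*

$$\mathbb E\sup_{\mathbf f\in\mathcal F,\ \theta\in\mathbb R}\Big(\mathbf w\{i:f_i>\theta+2\sigma\}-\hat{\mathbf w}\{i:f_i>\theta\}\Big)\le\xi .$$

The operations $\mathbf g_+$, $\mathbf g_-$ and $|\mathbf g|$ act entrywise, and $\mathbf 1$ is the all-ones vector. Proofs not given in the text are in the Supplement.

## 3 Sparse Boosting Framework

In the online game, a player reveals a distribution $\mathbf q_t$ and the adversary then picks $\mathbf d_t\in\mathcal F$. The regret is $\max_i\sum_t(d_t^i-\mathbf q_t^\top\mathbf d_t)$.

Given $\sigma\in(0,1]$, $\delta\in(0,1)$ and a rate $\eta>0$, set

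$$\beta=\frac\delta4,\qquad M=\Big(\frac{4e^2}\beta\Big)^2,\qquad \xi=\frac{\beta^4}{2048e^8},\qquad \kappa=\frac2\beta\ln\frac1\xi .$$

Level $j$ uses $\sigma_j=2^j\sigma$, $\eta_j=2^j\eta$ and $\nu_j=2\sigma_j+\kappa\eta_j/2$. Let $J$ be the least $j\ge0$ with $\nu_j\ge2$, and define

$$\rho_J=2,\qquad \rho_j=(1-\beta)\nu_j+\beta\rho_{j+1}\quad(j<J).$$

---

**Algorithm 1: Nested Sampling, $\mathrm{NS}_j(\mathbf w)$**

If $j=J$, always play one fixed example. Otherwise repeat the following epoch.

1. Draw $\lceil C_\xi(V(\sigma_j)+1)\rceil$ examples from $\mathbf w$, with empirical distribution $\hat{\mathbf w}$. Start a new copy of $\mathrm{NS}_{j+1}(\mathbf w)$. Set $\boldsymbol\ell=\mathbf 0$ and $X=Y=0$.
2. While $\eta_j(Y-X)<1$:
   - (a) Let $v_i\propto\hat w_ie^{\kappa\eta_j\ell_i}$, and let $\mathbf q'$ be the distribution proposed by the copy.
   - (b) Play $\mathbf q=(1-\beta)\mathbf v+\beta\mathbf q'$. Receive $\mathbf d$ and pass it to the copy.
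   - (c) Add $\mathbf d$ to $\boldsymbol\ell$, add $\mathbf v^\top\mathbf d+\nu_j$ to $X$, and add $\mathbf q'^\top\mathbf d+\rho_{j+1}$ to $Y$.
3. Discard the sample and the copy, and update $w_i\propto w_ie^{\eta_j\ell_i}$.

---

The sample stays fixed during an epoch, so the weights $\mathbf v$ correct any overfitting to it. This protects all but a small mass of $\mathbf w$. The remaining examples are protected by the copy, which has weight only $\beta$ and can therefore work at a coarser scale. An epoch ends only when the copy is well ahead of $\mathbf v$, and this lead pays for the next sample.

**Theorem 1.** *Started from the uniform distribution, $\mathrm{NS}_0$ plays $O_\delta(V^*(\sigma))$-sparse distributions. For every adversary and every $T$,*

$$\mathbb E\,\frac1N\sum_{i=1}^N\exp\Big(\eta\sum_{t=1}^T\big(d_t^i-\mathbf q_t^\top\mathbf d_t-(2+\delta)\sigma-\kappa\eta\big)\Big)\le M. \tag{1}$$

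*In particular, for $\eta=\sqrt{\ln(MN)/(\kappa T)}$ the expected regret is at most $(2+\delta)\sigma T+2\sqrt{\kappa T\ln(MN)}$.*

*Proof.* Each level $j<J$ holds one sample and has $\sigma_j<1$, which gives the sparsity. Downward induction gives $\rho_j\le2$ and $\rho_j\le\frac{1-\beta}{1-2\beta}\nu_j$. Hence

$$\rho_0\le(1+2\beta)\nu_0\le(2+\delta)\sigma+\kappa\eta .$$

It therefore suffices to prove the following for every $j$, every $\mathbf w$, every adversary and every bounded stopping time $n$:

$$\mathbb E\sum_iw_i\exp\Big(\eta_j\sum_{t\le n}\big(d_t^i-\mathbf q_t^\top\mathbf d_t-\rho_j\big)\Big)\le M, \tag{2}$$

where $\mathbf q_t$ are the plays of $\mathrm{NS}_j(\mathbf w)$. For $j=J$ the exponent is nonpositive. Let $j<J$ and assume (2) for $j+1$.

*One epoch.* Condition on the past at the start of an epoch, and let $\mathbf w$ be its distribution. Take $\boldsymbol\ell,X,Y$ at the end of the epoch or at time $n$, whichever comes first. The sum of $\mathbf q_t^\top\mathbf d_t+\rho_j$ over these rounds is $(1-\beta)X+\beta Y$. Put

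$$Z=\sum_iw_ie^{\eta_j(\ell_i-(1-\beta)X-\beta Y)},\qquad Z'=\sum_iw_ie^{2\eta_j(\ell_i-Y)} .$$

By step 3, the quantity inside the expectation in (2) is the product of the factors $Z$ over all epochs. Since $\eta_{j+1}=2\eta_j$, the induction hypothesis gives $\mathbb EZ'\le M$.

In one round, $Y-X$ grows by at most $4$. Also $\eta_j\le1/4$, because $\nu_j<2$ and $\kappa\ge16$. So $\eta_j(Y-X)\le2$ throughout. Write

$$\ell_i-(1-\beta)X-\beta Y=(\ell_i-Y)+(1-\beta)(Y-X).$$

By Cauchy–Schwarz, the terms of $Z$ indexed by any set $B$ sum to at most $e^2\sqrt{\mathbf w(B)Z'}$. In particular,

$$\mathbb EZ\le e^2\sqrt M. \tag{3}$$

*A completed epoch.* Let $n'$ be the number of rounds played in the epoch. Hoeffding's lemma, applied in each round, gives

$$\sum_i\hat w_ie^{\kappa\eta_j\ell_i}\le\exp\Big(\kappa\eta_j\sum_t\big(\mathbf v_t^\top\mathbf d_t+\kappa\eta_j/2\big)\Big)=e^{\kappa\eta_j(X-2\sigma_jn')} .$$

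By Markov's inequality,

$$\hat{\mathbf w}\{i:\ell_i>X-2\sigma_jn'+\beta/(2\eta_j)\}\le e^{-\kappa\beta/2}=\xi .$$

Let $B=\{i:\ell_i>X+\beta/(2\eta_j)\}$. We have $\boldsymbol\ell/n'\in\mathcal F$, and Lemma 2 is uniform in $\mathbf f$ and $\theta$. Hence $\mathbb E\,\mathbf w(B)\le2\xi$, although $\boldsymbol\ell$ depends on the sample.

If the epoch is completed, then $\eta_j(Y-X)\ge1$. For $i\notin B$, the exponent in $Z$ is then

$$\eta_j(\ell_i-X)-\beta\eta_j(Y-X)\le-\beta/2 .$$

A second use of Cauchy–Schwarz yields

$$\mathbb E\big[Z\,1_{\text{completed}}\big]\le e^{-\beta/2}+e^2\sqrt{2\xi M}=e^{-\beta/2}+\frac\beta8\le1-\frac\beta4. \tag{4}$$

*All epochs.* If round $n$ falls in epoch $s$, the first $s-1$ epochs are completed. By (3) and (4), the left side of (2) is at most

$$\sum_{s\ge1}(1-\beta/4)^{s-1}e^2\sqrt M=M .$$

This proves (2), and hence (1). The regret bound follows by keeping the largest term in (1) and applying Jensen's inequality. ∎

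**Theorem 2.** *Let $\sigma=(1-\delta)\gamma/2$ and $\eta=\delta\gamma/(4\kappa)$. Let $k=O_\delta(V^*(\sigma))$ be the sparsity in Theorem 1, and run $\mathrm{NS}_0$ for $T$ rounds against a $(k,\gamma)$-weak learner. The expected fraction of examples on which $\frac1T\sum_th_t$ has margin at most $\delta\gamma/8$ is at most*

$$M\exp\big(-\delta^2\gamma^2T/(32\kappa)\big).$$

*Proof.* We have $-\mathbf q_t^\top\mathbf d_t-(2+\delta)\sigma-\kappa\eta\ge\delta\gamma/4$. The margin of example $i$ is $-\frac1T\sum_td_t^i$. If it is at most $\delta\gamma/8$, the $i$th exponential in (1) is at least $e^{\eta\delta\gamma T/8}$. ∎

**Observations.** First, $O_\delta(\log(2/\epsilon)/\gamma^2)$ rounds give expected error $\epsilon$. This is the rate of AdaBoost [4], which is optimal in the worst case even for dense distributions [3].

Second, steps (a)–(c) need the hypotheses only on the stored samples. Every $\mathbf w$ is proportional to the exponential of a known combination of past loss vectors, so step 1 can be done by reservoir sampling in one pass over the data. The booster thus keeps only $k$ examples, its hypotheses and their coefficients.

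### 3.1 Simple Base Classes

Always $V^*(\sigma)\le(V(\sigma)+1)\log_2(2/\sigma)$. A bound on $V$ that grows like a power of $1/\sigma$ passes to $V^*$ with only a constant loss, since the sum is geometric. Each entry below is a published upper bound on $V(\gamma)$. By Theorem 2, for $\gamma\le1/2$ it also bounds the examples per round.

| Base class | Examples per round, at the rate of AdaBoost |
|---|---|
| Decision stumps in $\mathbb R^n$ [10] | $O\big(\sqrt n\,\log(n/\gamma)/\gamma\big)$ |
| Axis-parallel boxes in $\mathbb R^n$, $n\ge2$ [10] | $O_n\big(\log^{n-1/2}(1/\gamma)/\gamma\big)$ |
| Symmetric class of VC dimension $v$ [9] | $O_v\big(\gamma^{-2+2/(v+1)}\big)$ |

The bounds on $V$ come from discrepancy theory, but Algorithm 1 never computes a coloring. It uses the class only to set its sample sizes.

### 3.2 Lazy Update Boosting with Optimal Sparsity

If $V$ is constant over many scales, $V^*$ exceeds it by a logarithmic factor. To remove this factor we let one sample serve all scales. We use the lazy Euclidean update of [1], started from a random point.

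For a distribution $\mathbf p$ with positive entries, let $\Pi$ be a Poisson process on $\Omega=[N]\times(0,\infty)$ with intensity $\mu=\mathbf p\otimes dc$. Equivalently, draw examples independently from $\mathbf p$ and attach to them the arrival times of a unit-rate process. Put

$$U(\mathbf g)=\{(i,c)\in\Omega:c<g_i\},\qquad \#(\mathbf g)=|\Pi\cap U(\mathbf g)| .$$

---

**Algorithm 2: Lazy Sparse Boosting**

**Input:** $k,\gamma,\delta,\epsilon$. Set

$$\alpha=\tfrac\delta{20},\quad \tau=(1-\delta)\gamma,\quad b=\tfrac k6,\quad u=\alpha b,\quad r=\alpha u^2,$$

$$T_0=\Big\lceil\frac2{\alpha^4\tau^2}\Big\rceil,\qquad \eta=\frac b{\tau T_0},\qquad \eta_0=\frac\alpha{4T_0}.$$

Start with $\boldsymbol\ell=\mathbf 0$. At all times let $w_i\propto e^{\eta_0\ell_i}$ and $L=\eta_0^{-1}\ln\big(\frac1N\sum_ie^{\eta_0\ell_i}\big)$. While $e^{\eta_0L}>\epsilon$, run the following epoch.

1. Set $\mathbf p=\mathbf w$ and $\mathbf f=\mathbf 0$, and draw $\Pi$.
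2. Repeat $T_0$ times:
   - (a) Let $\mathbf g=\mathbf f-\theta\mathbf 1$, where $\theta$ solves $\sum_{(i,c)\in\Pi}(g_i-c)_+=r$. If $\mathbf w^\top\mathbf g<0$, reset $\mathbf f=\mathbf 0$ and recompute $\mathbf g$.
   - (b) Let $q_i=\frac1r\sum_{c:(i,c)\in\Pi}(g_i-c)_+$. If $\mathbf q$ is not $k$-sparse, abandon the epoch.
   - (c) Train on $\mathbf q$ and get $\mathbf d$. Add $\eta\mathbf d$ to $\mathbf f$ and $\mathbf d$ to $\boldsymbol\ell$.
3. Undo the epoch if it was abandoned or if $L$ fell by less than $\delta\gamma T_0/2$.

**Output:** the sign of the sum of the retained hypotheses.

---

Only points of $\Pi$ within height $r+2b/\tau$ of the lowest one are ever used, so the expected running time is polynomial.

**Theorem 3.** *There is $C_\delta$ such that the following holds for every class $\mathcal H$. If $k\ge C_\delta\big(V((1-\delta)\gamma/2)+1\big)$, then Algorithm 2, run with any $(k,\gamma)$-weak learner, reaches training error at most $\epsilon$ after an expected $O_\delta(\log(2/\epsilon)/\gamma^3)$ calls.*

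The proof must control $\#(\mathbf g)$ for every $\mathbf g$ that the adversary can reach. These vectors have range about $k/\gamma$, so a covering argument would bring the logarithm back. The reset in (a) will keep $\mathbf p^\top|\mathbf g|$ of order $k$, and the next lemma needs only this.

For a nonempty compact convex $K\subset\mathbb R^N$, let $K_I$ be its projection onto the coordinates $I$, and define

$$W(K)=\sum_{I\subseteq[N]}\operatorname{vol}_{|I|}(K_I)\prod_{i\in I}p_i ,$$

where the empty set contributes $1$.

**Lemma 3.** *Let $D\ge1$, and let $K=-K$ be compact and convex, with $\mathbf p^\top|\mathbf g|\le A$ on $K$. Suppose that no $K_I$ with $|I|>D$ contains a translate of $[0,b]^I$. Then*

$$\ln W(K)\le b+D\Big(16+\ln\big(1+\tfrac{A+b}D\big)\Big).$$

**Lemma 4.** *For every nonempty compact convex $K$ and every $x>0$,*

$$\mathbb E\sup_{\mathbf g\in K}x^{\#(\mathbf g)}e^{(1-x)\mathbf p^\top\mathbf g_+}\le W(\max(1,x)K).$$

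### 3.3 Lower Bounds

**Theorem 4.** *Let $\mathcal H=-\mathcal H$ have closed restrictions to finite sets, and take $n$ points that are $\sigma$-shattered as the sample.*

*(i) An adversary using loss vectors of $\mathcal H$ can force every $k$-sparse player to have regret at least $2\sigma(1-k/n)T$.*

*(ii) Suppose that $\mathcal H$ is convex and contains a $\pm1$-valued $h_0$, and that $\sigma=(1+\delta)\gamma/(2-\gamma)$. Label the points by $h_0$. There is a weak learner with edge $\gamma$ on every distribution, such that every convex combination of its answers to $k$-sparse queries has error at least $1-2k/(\delta n)$.*

*Proof.* (i) Let $\mathbf w$ be uniform. Then $\|\mathbf w-\mathbf q_t\|_1\ge2(1-k/n)$, so some loss vector satisfies $(\mathbf w-\mathbf q_t)^\top\mathbf d_t\ge2\sigma(1-k/n)$. Sum over $t$.

(ii) Put $s=(1-\delta)\gamma/2$ and $\sigma'=(1+\delta)\gamma/(2-2s)\le\sigma$. For a query with support $Q$, choose $h'\in\mathcal H$ with $a_ih'(\mathbf x_i)=\sigma'$ on $Q$ and $-\sigma'$ elsewhere. Return $sh_0+(1-s)h'$, which has margin $\gamma$ on $Q$ and $-\delta\gamma$ elsewhere.

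In a convex combination, let $\pi_i$ be the total coefficient of the queries whose support contains $i$. The margin of $i$ is negative unless $\pi_i\ge\delta/(1+\delta)$. Since $\sum_i\pi_i\le k$, at most $2k/\delta$ points have nonnegative margin. ∎

## 4 Conclusion and Discussion

The number of examples needed in a round of boosting is set by the $\gamma$-VC dimension near scale $\gamma/2$. For the usual simple classes it is far below the number needed to estimate edges, and working with so few examples costs only a constant factor in rounds.

The results have three limitations. When $V$ is constant over many scales, we obtain the optimal sparsity and the rate of AdaBoost separately, and we do not know whether both can be had at once. The upper bounds hold for all classes, and the regret lower bound for all symmetric ones, but the boosting lower bound needs convexity, so a particular nonconvex class may allow sparser boosting. Finally, the constants are large and we have not tried to optimize them.

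## Supplement

We first record a definition and a fact used in Lemmas 3 and 4.

### Definition: The measure on finite sets

Let $\Lambda=\sum_{m\ge0}\mu^{\otimes m}/m!$, viewed as a measure on finite subsets of $\Omega$. By the multinomial formula, integrating a function of $(P_1,\dots,P_l)$ against $\Lambda^{\otimes l}$ is the same as summing it over the ordered partitions of a set $P$ and integrating against $\Lambda(dP)$. We call this the *partition rule*. The Mecke formula [17, Chapter 4] states that, for $\varphi\ge0$,

$$\mathbb E\sum_{P\subset\Pi\text{ finite}}\varphi(P,\Pi\setminus P)=\int\mathbb E\,\varphi(P,\Pi)\,\Lambda(dP).$$

### Fact: $W$ bounds the number of traces

*As $\mathbf g$ ranges over a compact convex $K$, the expected number of distinct sets $\Pi\cap U(\mathbf g)$ is at most $W(K)$. The same holds for $\Pi\cap U(|\mathbf g|)$.*

Cut axis $i$ at $\pm c$ for each $(i,c)\in\Pi$. This divides $\mathbb R^N$ into closed boxes. Assign each $\mathbf g$ to a box containing it, breaking ties toward the origin. The box determines both traces.

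A nonempty compact interval meets one more closed piece of an axis than it contains cut points. Apply this to one coordinate at a time, using convexity. The number of boxes meeting $K$ then equals the number of pairs $(I,\mathbf y)$ with $\mathbf y\in K_I$ and every $y_i$ a cut point. Cut points on different axes are independent and have intensities $p_i$, so the expected number of such pairs is $W(K)$.

### Proof of Lemma 1

Take two disjoint subsets of size $V(\sigma)+1$. Neither is $\sigma$-shattered, so they support vectors $\mathbf y',\mathbf y''$ of unit $\ell_1$ norm whose inner products with $\mathcal F$ are smaller than $\sigma$ in absolute value. Choose $s,t$ with $|s|+|t|=1$ so that the entries of $\mathbf y=s\mathbf y'+t\mathbf y''$ sum to zero. ∎

### Proof of Lemma 2

Put $D=2V(\sigma)+1$. Add an independent ghost sample and fix the resulting $2m$ positions. Each $\mathbf g=\mathbf f-\theta\mathbf 1$ defines a partial pattern, equal to $0$ where $g_i\le0$ and to $1$ where $g_i>2\sigma$.

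These patterns shatter no set of more than $D$ positions. Indeed, the indices at such positions would be distinct. For the vector $\mathbf y$ of Lemma 1, a pattern equal to $1$ where $y_i>0$ and $0$ where $y_i<0$ would give $\mathbf y^\top\mathbf f=\mathbf y^\top\mathbf g>\sigma$.

We complete the patterns as in [11]. For a family $\mathcal P$, let $s(\mathcal P)$ count the sets it shatters. Let $\mathcal P_0,\mathcal P_1$ be the subfamilies with values $0,1$ at a given position. Then $s(\mathcal P)\ge s(\mathcal P_0)+s(\mathcal P_1)$, because a set shattered by both can be extended by that position.

Given $\mathbf g$, start with the full family and scan the positions. At each one, predict the value $z$ with the larger $s(\mathcal P_z)$. If the pattern of $\mathbf g$ equals $1-z$, write $1-z$, record the position and replace $\mathcal P$ by $\mathcal P_{1-z}$. Otherwise write $z$.

Each record at least halves $s$, so there are at most $R=D\log_2(2em/D)$ records. The recorded positions determine the written string $\pi$. For $m/D$ large, the logarithm of the number of strings is therefore at most

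$$R\ln(2em/R)\le D\log_2^2(2em/D).$$

At every position, $1[g_i>2\sigma]\le\pi\le1[g_i>0]$. Swap sample and ghost points at random, and apply the maximal inequality for finitely many Rademacher sums. The expectation in the lemma is then at most $\sqrt{2D/m}\,\log_2(2em/D)$, which is below $\xi$ when $m/D$ is large enough. ∎

### Proof of Lemma 3

Let $W_D$ be the part of $W$ with $|I|\le D$. Then $W_D(tK)\le t^DW_D(K)$ for $t\ge1$.

*Step 1: $W(K)\le e^bW_D(K)$.* For $H\subseteq I$, let $v(I,H)$ be the volume of the convex set

$$\{\mathbf y\in\mathbb R^I:\ \mathbf y+[0,b]^H\times\{0\}^{I\setminus H}\subseteq K_I\}.$$

Take $i\in I\setminus H$. Shortening each fiber of this set in direction $i$ by $b$ leaves the set for $(I,H\cup\{i\})$. Its projection along $i$ lies in the set for $(I\setminus\{i\},H)$. Hence

$$v(I,H)\le v(I,H\cup\{i\})+b\,v(I\setminus\{i\},H).$$

Iterating gives $\operatorname{vol}(K_I)\le\sum_{H\subseteq I}b^{|I\setminus H|}v(H,H)$. Now $v(H,H)\le\operatorname{vol}(K_H)$, and $v(H,H)=0$ when $|H|>D$. Multiply by $\prod_{i\in I}p_i$, sum over $I$, and use $\prod_i(1+bp_i)\le e^b$.

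*Step 2: covered sets.* Call a finite $P\subset\Omega$ *$K$-covered* if $P\subset U(|\mathbf g|)$ for some $\mathbf g\in K$. Let $\Gamma(K)$ be the $\Lambda$-measure of the $K$-covered sets. It is finite and at least $1$. We claim that

$$W_D(K)\le2^D\Gamma(K),\qquad \Gamma(K)\le e^AW(K). \tag{5}$$

For almost every $\mathbf y\in K_I$, the set $\{(i,|y_i|):i\in I\}$ is covered. Each such set arises from at most $2^{|I|}$ vectors $\mathbf y$. This gives the first inequality.

For the second, let $\varphi(P,P')$ indicate that some $\mathbf g\in K$ has $P\subset U(|\mathbf g|)$ and $P'\cap U(|\mathbf g|)=\emptyset$. For covered $P$ we have $\mathbb E\varphi(P,\Pi)\ge e^{-A}$, since $\mu(U(|\mathbf g|))\le A$. The left side of the Mecke formula is the expected number of traces, which is at most $W(K)$.

*Step 3: $\Gamma(K)^4\le\Gamma(16K)^3$.* Let $P$ be the union of two sets covered by $\mathbf f,\mathbf g\in K$. For each $i$, the largest of $|f_i|,|g_i|,|f_i+g_i|$ is the sum of the other two. So at least two of them are at least $\frac12\max(|f_i|,|g_i|)$.

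Every point of $P$ is therefore covered by at least two of the vectors $2\mathbf f,\,2\mathbf g,\,2(\mathbf f+\mathbf g)\in4K$. Thus $P$ splits into three parts, any two of which have a $4K$-covered union.

Let $\psi(P_1,P_2)$ indicate that $P_1\cup P_2$ is $4K$-covered, and put $\Lambda'(dP)=2^{|P|}\Lambda(dP)$. A set has $2^{|P|}$ ordered partitions into two parts, so two uses of the partition rule give

$$\Gamma(K)^2\le\iiint\psi(P_1,P_2)\psi(P_2,P_3)\psi(P_1,P_3)\,d\Lambda'^{\otimes3}\le\Big(\iint\psi\,d\Lambda'^{\otimes2}\Big)^{3/2}.$$

The last step is the Loomis–Whitney inequality [18], which here is two applications of Cauchy–Schwarz. By the partition rule, the double integral is the integral of $4^{|P|}$ over the $4K$-covered sets. Rescaling heights by $4$ shows that it equals $\Gamma(16K)$.

*Step 4.* Apply (5) and Step 1 to $16K$:

$$\Gamma(16K)\le e^{16(A+b)}16^DW_D(K)\le e^{16(A+b)}32^D\Gamma(K).$$

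Step 3 now gives $\Gamma(K)\le e^{48(A+b)}2^{15D}$, and so $W_D(K)\le e^{48(A+b)}2^{16D}$.

Apply this bound to $K/t$ with $t=48(A+b+D)/D$. It yields $W_D(K)\le(2^{16}et)^D$. Since $48\cdot2^{16}e<e^{16}$, Step 1 completes the proof. ∎

### Proof of Lemma 4

Take $s>0$ with $s\ge x-1$, and put $z=1+(1-x)/s\ge0$. Let $\Pi'$ be an independent Poisson process of intensity $s\mu$. Then

$$\mathbb E\,z^{|\Pi'\cap U(\mathbf g)|}=e^{(1-x)\mathbf p^\top\mathbf g_+}.$$

The left side of the lemma is therefore at most $\mathbb E\sum_Px^{|P\cap\Pi|}z^{|P\cap\Pi'|}$, where $P$ ranges over the distinct traces $(\Pi\cup\Pi')\cap U(\mathbf g)$.

Given $\Pi\cup\Pi'$, each point belongs to $\Pi$ independently with probability $1/(1+s)$. Each term thus has conditional mean $\big(\frac{x+sz}{1+s}\big)^{|P|}=1$. By the Fact, the expected number of terms is at most $W((1+s)K)$. Let $s$ decrease to $\max(0,x-1)$. ∎

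### Proof of Theorem 3

Fix an epoch. During it, $e^{-\alpha/2}\le w_i/p_i\le e^{\alpha/2}$ and $\mathbf f\in(b/\tau)\mathcal F$. Put $D=2V(\tau/2)+1$ and

$$G=(b/\tau)\mathcal F+\mathbb R\mathbf 1,\qquad K=\{\mathbf g\in G:\mathbf p^\top|\mathbf g|\le3b\}.$$

By Lemma 1, any $D+1$ coordinates support a vector $\mathbf y$ with $\|\mathbf y\|_1=1$ and $|\mathbf y^\top\mathbf g|<b/2$ on $G$. So no $K_I$ with $|I|>D$ contains a cube of side $b$.

Choose $C_\delta$ so large that $D(16+\ln(1+8b/D))\le u$. Lemma 3 gives $\ln W(K)\le b+u$ and $\ln W(2K)\le2b+u$. Apply Lemma 4 with $x=\alpha$ and with $x=2$, followed by Markov's inequality. With probability at least $1-2e^{-u}\ge1/2$, every $\mathbf g\in K$ satisfies

$$(1-\alpha)\mathbf p^\top\mathbf g_+\le\#(\mathbf g)\ln(1/\alpha)+b+2u, \tag{6}$$

$$\#(\mathbf g)\ln2\le\mathbf p^\top\mathbf g_++2b+2u. \tag{7}$$

We show that on this event the epoch is retained, whatever the weak learner does.

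*Sparsity.* Let $\mathbf g\in G$ satisfy $\mathbf w^\top\mathbf g\ge0$ and $\sum_\Pi(g_i-c)_+=r$. We claim that

$$\#(\mathbf g+u\mathbf 1)\le k,\qquad \mathbf w^\top\mathbf g\le b+8u. \tag{8}$$

The vector $\mathbf g'=\mathbf g-u\mathbf 1$ satisfies

$$\#(\mathbf g')\le r/u=\alpha u,\qquad \mathbf p^\top\mathbf g'_-\le e^\alpha(\mathbf p^\top\mathbf g'_++u).$$

Both inequalities, and membership in $G$, survive multiplication of $\mathbf g'$ by a number in $(0,1]$.

Suppose that $\mathbf p^\top\mathbf g'_+\ge b+5u$, and scale $\mathbf g'$ down until equality holds. The scaled vector lies in $K$, since

$$b+5u+e^\alpha(b+6u)\le3b-2u .$$

Then (6) gives $(1-\alpha)(b+5u)<b+3u$, which is false for $\alpha\le1/20$.

Hence $\mathbf p^\top\mathbf g'_+<b+5u$ and $\mathbf p^\top|\mathbf g'|\le3b-2u$, so $\mathbf g+u\mathbf 1\in K$. By (7),

$$\#(\mathbf g+u\mathbf 1)\le(3b+9u)/\ln2\le6b=k .$$

Also $\mathbf w^\top\mathbf g\le u+e^{\alpha/2}(b+5u)\le b+8u$. This proves (8).

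When $\mathbf f=\mathbf 0$, the vector $\mathbf g$ is a positive multiple of $\mathbf 1$. So (8) applies at every query, and the epoch is not abandoned.

*Progress.* Define

$$\Phi(\mathbf f)=\min_\theta\Big\{\theta+\frac1{2r}\sum_{(i,c)\in\Pi}(f_i-\theta-c)_+^2\Big\}.$$

The minimizer is the $\theta$ of step (a), so $\theta\le\Phi(\mathbf f)$. Moreover, $\Phi(\mathbf 0)\le0$. For $|s|\le\eta$,

$$(y+s)_+^2\le y_+^2+2y_+s+\eta^2\,1[y>-\eta].$$

Since $\eta\le u$, keeping the old $\theta$ and using (8) gives

$$\Phi(\mathbf f+\eta\mathbf d)\le\Phi(\mathbf f)+\eta\,\mathbf q^\top\mathbf d+\frac{\eta^2k}{2r}\le\Phi(\mathbf f)-\eta(\gamma-2\alpha\tau). \tag{9}$$

The resets divide the epoch into segments. Consider a segment of $n$ rounds, and take $\mathbf w,\mathbf f,\mathbf g,\theta$ at its end, before any reset. The function $L$ is convex in $\boldsymbol\ell$ with gradient $\mathbf w$. By (9), its change over the segment is at most

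$$\frac{\mathbf w^\top\mathbf f}\eta=\frac{\theta+\mathbf w^\top\mathbf g}\eta\le-n(\gamma-2\alpha\tau)+\frac{\mathbf w^\top\mathbf g}\eta .$$

The last term is negative for a segment ended by a reset. For the final segment, it is either negative or, by (8), at most $(b+8u)/\eta=(1+8\alpha)\tau T_0$. So over the epoch, $L$ falls by at least

$$T_0\big(\gamma-(1+10\alpha)\tau\big)\ge\delta\gamma T_0/2,$$

and the epoch is retained.

*Number of calls.* The training error is at most $e^{\eta_0L}$. Initially $L=0$, and each retained epoch lowers $\eta_0L$ by at least $\alpha\delta\gamma/8$. Hence $\lceil8\ln(1/\epsilon)/(\alpha\delta\gamma)\rceil$ retained epochs suffice. Each epoch makes at most $T_0=O_\delta(1/\gamma^2)$ calls and is retained with conditional probability at least $1/2$. ∎
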